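\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\nb{\nabla^B}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Hamilton Jacobi equations in infinite dimensions with nonconvex
superquadratic Hamiltonian and approximately commuting noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve in the mild sense semilinear Kolmogorov equations associated with a possibly degenerate Ornstein Uhlenbeck process in a Hilbert space. Drift and noise are required to commute only approximately, a condition that holds for all finite dimensional systems and for some parabolic systems and damped wave equations. The Hamiltonian is uniformly continuous on balls in the gradient along the noise, and its oscillation in the state variable is restricted. It may be nonconvex and of arbitrary growth. For bounded uniformly continuous final data we prove existence, uniqueness and a gradient bound of order $(T-t)^{-1/2}$. The same holds for all bounded continuous data if the Hamiltonian has local Lipschitz constant $O(|z|^{p-1})$ with $p<3$. For every $p>3$ uniqueness can fail for such data, already in $\R^2$.
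\end{abstract}

\section{Introduction}

Let $H$ and $\Xi$ be real separable Hilbert spaces. The subject of this paper is the equation
\begin{equation}\label{K}
\begin{cases}
\partial_t v(t,x)+\mathcal Lv(t,x)+\psi(t,x,\nb v(t,x))=0,& t\in[0,T),\ x\in H,\\
v(T,x)=\phi(x).
\end{cases}
\end{equation}
Here $\nb v$ is the gradient in the directions of $B\in L(\Xi,H)$, and
$\mathcal Lf=\frac12\Tr(BB^*\nabla^2f)+\<Ax,\nabla f\>$ is the formal generator of the Ornstein Uhlenbeck process
\begin{equation}\label{OU}
dX_s=AX_s\,ds+B\,dW_s,\quad s\in[t,T],\qquad X_t=x .
\end{equation}
The growth of the Hamiltonian is usually measured by the exponent $p$ in
\begin{equation}\label{p}
|\psi(t,x,z)-\psi(t,x,z')|\le C(1+|z|^{p-1}+|z'|^{p-1})|z-z'| .
\end{equation}
Our starting point is the theorem of Masiero \cite[Section 4]{M10}. It assumes that $B=\sqrt Q$ commutes with $A$, and that $\psi=\psi_0(z)+l(x)$, with $\psi_0$ differentiable and $p=2$. It gives a unique mild solution for bounded continuous $\phi$, together with the estimate
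\begin{equation}\label{est}
|\nb v(t,x)|\le N(T-t)^{-1/2}.
\end{equation}
For $p>2$ the final datum in \cite{M10} is Lipschitz continuous.

We remove the restriction on the growth and weaken the commutation assumption at the same time. Let $Q_t$ be the covariance of the process. In place of commutation we ask that, for some $\gamma>0$ and some operators $S(r)$ on $\Xi$,
\begin{equation}\label{AC}
\big\|Q_t^{-1/2}e^{tA}\big(e^{rA}B-BS(r)\big)\big\|\le c\,t^{-1/2}(r/t)^{\gamma},\qquad 0<r\le t\le T .
\end{equation}
In the commuting case one can take $c=0$. With $\gamma=0$, which we exclude, (\ref{AC}) would be the usual condition for (\ref{est}) in the linear equation. Condition (\ref{AC}) holds for every pair $(A,B)$ in finite dimension, hence for all hypoelliptic Kolmogorov operators of this form. It also holds for infinite dimensional models in which the noise acts on one component only.

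The Hamiltonian is uniformly continuous in $z$ on balls, and its oscillation in $x$ is restricted by Hypothesis \ref{Hpsi}. Any $\psi_0(z)+l(x)$, with $\psi_0$ uniformly continuous on balls and $l$ bounded and continuous, is allowed. Under these assumptions we prove the following (Theorems \ref{main} and \ref{counter}, Corollary \ref{cor}).
\begin{itemize}
\item For bounded uniformly continuous $\phi$ there is a unique mild solution, and (\ref{est}) holds. No convexity, differentiability or growth condition in $z$ is needed. If $\psi=\psi_0(z)+l(x)$, then $N=C(\osc\phi+\osc l)$ with $C$ independent of $\psi_0$.
\item The same is true for all bounded continuous $\phi$ if (\ref{p}) holds with $p<3$. This contains the theorem recalled above.
\item The number $3$ cannot be increased. For each $p>3$ the equation $u_t=\frac12\Delta u+|u_{x_2}|^{p-1}u_{x_1}$ in $\R^2$ has two bounded solutions with the same continuous initial datum.
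\end{itemize}
We do not decide uniqueness when $p=3$ and $\phi$ is not uniformly continuous.

In infinite dimensions, superquadratic Hamiltonians are treated in \cite{Go} for Lipschitz data, and in \cite{MR14} for locally Lipschitz, possibly unbounded, data. Continuous data are treated in \cite{M15} and \cite{ABM} for quadratic Hamiltonians, when the diffusion operator is invertible or equal to $(-A)^{-\alpha}$. The last three papers allow nonlinear forward equations, which we do not consider. In finite dimension, (\ref{est}) is proved in \cite{DHB} for convex superquadratic Hamiltonians, under a compatibility condition on drift and noise; see also \cite{MR13}. The proofs of (\ref{est}) in \cite{DHB,M10} rest on a BMO bound for the associated backward stochastic differential equation (BSDE), which comes from convexity or from quadratic growth.

We compare instead the values of $v$ along two coupled trajectories. For uniformly elliptic equations this idea is well known, as coupling by reflection \cite{LR,PW} or as doubling of variables \cite{IL}. Porretta and Priola \cite{PP} use it to prove global Lipschitz bounds for nonlinear equations in $\R^n$, and our condition on the dependence on $x$ is of the type customary in that theory. For degenerate noise adapted couplings are more delicate, see \cite{BCK,BK,BCS}. The closest result to our a priori estimate is that of Porretta and Redaelli \cite{PR}, who obtain sharp Lipschitz smoothing by doubling of variables for a large class of \emph{linear} hypoelliptic equations in \emph{finite} dimension.

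Our argument does not require the coupling to succeed. We run a reflection coupling for a single Brownian excursion. At its end the two trajectories differ by a remainder due to the lack of commutation. We remove the remainder by a control, at a cost proportional to the unknown bound on $\nb v$. By (\ref{AC}) this cost is summable over the dyadic lengths of the excursion, and small enough to be absorbed. We borrow the splitting of the noise into a common and a reflected part from \cite{PW}, and the linearization by Girsanov's theorem from \cite{BH,M10}. The use of null controls in gradient estimates comes from the linear theory \cite{DZ,GW}.

Section \ref{sec2} concerns the forward equation. Section \ref{sec3} contains the comparison principle, the a priori estimate and the case of Lipschitz data. Section \ref{sec4} contains the main theorem, the counterexample and an application to control problems and games. Examples are given in Section \ref{sec5}.

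\section{The forward equation and the smoothing of its semigroup}\label{sec2}

\begin{hypothesis}\label{HA}
$A$ generates a strongly continuous semigroup on $H$, $B\in L(\Xi,H)$, and $Q_t=\int_0^te^{sA}BB^*e^{sA^*}ds$ has finite trace for all $t>0$.
\end{hypothesis}

In (\ref{OU}), $W$ is a cylindrical Wiener process on $\Xi$. We denote by $X^{t,x}$ a predictable version of the mild solution, and set $P_tf(x)=\E f(X^{0,x}_t)$, $M=\sup_{s\le T}\|e^{sA}\|$ and $\osc f=\sup f-\inf f$. The gradient $\nb f(x)\in\Xi$ is defined by $\<\nb f(x),\eta\>=\frac{d}{ds}f(x+sB\eta)|_{s=0}$ for all $\eta\in\Xi$.

We recall two facts from \cite[Appendix B]{DZ}; $Q_t^{-1/2}$ is the pseudoinverse. First, $k\in\operatorname{Im}Q_t^{1/2}$ if and only if $k=\int_0^te^{(t-s)A}Bu_s\,ds$ for some $u\in L^2(0,t;\Xi)$, and the least norm of such a $u$ is $|Q_t^{-1/2}k|$. Second, a bounded operator $J$ satisfies $\operatorname{Im}J\subset\operatorname{Im}Q_t^{1/2}$ and $\|Q_t^{-1/2}J\|\le c$ if and only if $|J^*x|\le c|Q_t^{1/2}x|$ for all $x$. A bound on $\|Q_t^{-1/2}J\|$ is always meant to include the inclusion of the ranges.

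\begin{hypothesis}\label{HC}
There exist $\gamma\in(0,1]$, $c\ge0$ and a strongly continuous $S:[0,T]\to L(\Xi)$ such that (\ref{AC}) holds.
\end{hypothesis}

Put $G(r)=e^{rA}B-BS(r)$ and $M_S=1\vee\sup_r\|S(r)\|$. If $y(s)=B^*e^{sA^*}x$, then $|Q_t^{1/2}x|=\|y\|_{L^2(0,t)}$. So (\ref{AC}) means that for all $x\in H$
\begin{equation}\label{dual}
|y(t+r)-S(r)^*y(t)|\le c\,t^{-1/2}(r/t)^\gamma\|y\|_{L^2(0,t)},\qquad 0<r\le t\le T.
\end{equation}

\begin{lemma}\label{lin}
Under Hypotheses \ref{HA} and \ref{HC} there is $c_0$ such that, for $0<t\le T$ and $0\le s\le t$,
\[
\|Q_t^{-1/2}e^{tA}B\|\le c_0t^{-1/2},\qquad \|Q_t^{-1/2}e^{sA}Q_t^{1/2}\|\le e^{c_0^2/2}.
\]
\end{lemma}
\begin{proof}
For $t/2\le s<t$, (\ref{dual}) gives $|y(t)|\le M_S|y(s)|+c(2/t)^{1/2}\|y\|_{L^2(0,t)}$. Averaging in $s$ yields the first bound with $c_0=\sqrt2(M_S+c)$. Replacing $x$ by $e^{rA^*}x$ we get
\begin{equation}\label{gron}
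|y(t+r)|^2\le \frac{c_0^2}{t}\int_r^{t+r}|y(s)|^2ds,\qquad r\ge0 .
\end{equation}
By Gronwall's lemma $\int_0^{2t}|y|^2\le e^{c_0^2}\int_0^t|y|^2$. Since $|Q_t^{1/2}e^{sA^*}x|^2=\int_s^{s+t}|y|^2$, the second bound follows.
\end{proof}

If $\Xi=H$ and $B$ commutes with the semigroup, Hypothesis \ref{HC} holds with $S(r)=e^{rA}$. The next criterion needs no commutation.

\begin{proposition}\label{blocks}
Let $(\eta_k)$ be an orthonormal basis of $\Xi$. Suppose that each $B\eta_k$ lies in an $A$-invariant subspace $H_k\subset D(A)$ of dimension at most $n$, and that the eigenvalues $\mu$ of $A|_{H_k}$ satisfy
\begin{equation}\label{sector}
|\mu|\le c_1\big(1+\max\{-\operatorname{Re}\mu,0\}\big),
\end{equation}
with $n$ and $c_1$ independent of $k$. Then Hypothesis \ref{HC} holds with $S(r)=I$ and $\gamma=1$. In particular it always holds if $\dim H<\infty$.
\end{proposition}
\begin{proof}
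Fix $t\le T$ and $k$ with $H_k\neq\{0\}$. Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $A|_{H_k}$, with multiplicity, and $\ell=t/m$. Fix $\chi\in C_c^\infty(0,1/2)$ with integral $1$ and put $f_j(s)=\ell^{-1}\chi(s/\ell)e^{\mu_j(\ell-s)}$. By (\ref{sector}), $|f_j|\le C/t$ and $|f_j'|\le C/t^2$, with $C$ independent of $k$ and $t$. Expanding the product, we have
\[
\prod_{j=1}^m\Big(e^{\mu\ell}-\int f_j(s)e^{\mu s}ds\Big)=e^{\mu t}-\int f(s)e^{\mu s}ds,
\]
where $f$ is a signed sum of fewer than $2^n$ translated convolutions of the $f_j$. Hence $f\in C_c^\infty(0,t)$, $|f|\le C/t$ and $|f'|\le C/t^2$. The $j$-th factor vanishes at $\mu=\mu_j$. By the Cayley--Hamilton theorem, $e^{tA}=\int f(s)e^{sA}ds$ on the complexification of $H_k$.

Thus $y_k(s)=\<y(s),\eta_k\>=\<x,e^{sA}B\eta_k\>$ satisfies $y_k(t+r)=\int f(s-r)y_k(s)\,ds$ for $r\ge0$. This gives an inequality of the form (\ref{gron}) for $y_k$, and for $r\le t$ it gives
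\[
|y_k(t+r)-y_k(t)|^2\le\frac{Cr^2}{t^3}\int_0^{2t}|y_k|^2\le\frac{C'r^2}{t^3}\int_0^{t}|y_k|^2 .
\]
Summing over $k$ we obtain (\ref{dual}).
\end{proof}

\emph{Hypotheses \ref{HA} and \ref{HC} are in force from now on.} Let $f$ be bounded and Borel, and let $u^\eta$ be the control of least norm that represents $e^{tA}B\eta$. By the Cameron--Martin formula $\nb P_tf$ exists, and $\<\nb P_tf(x),\eta\>=\E[f(X^{0,x}_t)\int_0^t\<u^\eta,dW\>]$; compare \cite{M05}. Therefore, for bounded Borel $f,\tilde f$,
\begin{equation}\label{smooth}
|\nb P_tf(x)-\nb P_t\tilde f(\tilde x)|\le c_0t^{-1/2}\big\|f(X^{0,x}_t)-\tilde f(X^{0,\tilde x}_t)\big\|_{L^2(\Omega)} .
\end{equation}
In particular $|\nb P_tf|\le c_0t^{-1/2}\|f\|_\infty$. Writing $P_t=P_\delta P_{t-\delta}$, we also see that $(t,s,x)\mapsto\nb P_t[g(s,\cdot)](x)$ is norm continuous for $t>0$ whenever $g$ is bounded and continuous.

The link with BSDEs is the following standard formula.

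\begin{lemma}\label{ito}
Let $f,g$ be bounded Borel functions and $v(r,\cdot)=P_{t_1-r}f+\int_r^{t_1}P_{q-r}[g(q,\cdot)]\,dq$ for $t\le r\le t_1\le T$. Let $X=X^{t,x}$ be driven by a Wiener process $W$ in any filtration. For each $s\in[t,t_1]$, almost surely,
\[
v(s,X_s)=v(t,x)-\int_t^sg(r,X_r)\,dr+\int_t^s\<\nb v(r,X_r),dW_r\> .
\]
\end{lemma}
\begin{proof}
By the semigroup law we may take $s=t_1$. Let $g=0$. For $f=e^{i\<\cdot,k\>}$ apply It\^o's formula to
$P_{s-r}f(X_r)=\exp(i\<e^{(s-r)A}X_r,k\>-\frac12\<Q_{s-r}k,k\>)$. By (\ref{smooth}) and the It\^o isometry, the identity is stable under bounded pointwise limits of $f$. It thus holds for all bounded Borel $f$, and the stochastic integral has $L^2$ norm at most $\|f\|_\infty$. For general $g$, apply this to $g(q,\cdot)$ on $[t,q]$, integrate in $q$ and use the stochastic Fubini theorem.
\end{proof}

\section{The semilinear equation with Lipschitz final datum}\label{sec3}

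\begin{hypothesis}\label{Hpsi}
The function $\psi:[0,T]\times H\times\Xi\to\R$ has the following properties.
\begin{enumerate}
\item For every $R$, on the set $\{|z|\le R\}$ it is bounded, uniformly continuous in $z$ uniformly in $(t,x)$, and continuous in $(t,x)$ uniformly in $z$.
\item There are $K\ge0$ and $\theta\in[1,2)$ such that for all $t,x,x',z$
\[
|\psi(t,x,z)-\psi(t,x',z)|\le K(1+|z|^\theta)(1+|x-x'|\,|z|).
\]
\end{enumerate}
\end{hypothesis}

An example is $\psi_0(z)+l(x)+\<f(x),z\>+a(x)|z|^q$. Here $\psi_0$ is uniformly continuous on balls, $l$ and $f$ are bounded and continuous, $a$ is bounded and Lipschitz, and $0<q<3$.

\begin{definition}\label{mild}
A mild solution of (\ref{K}) is a function $v\in C_b([0,T]\times H)$ such that $v(T,\cdot)=\phi$, the gradient $\nb v$ exists and is bounded on $[0,s]\times H$ for every $s<T$, and
\begin{equation}\label{voc}
v(t,\cdot)=P_{s-t}[v(s,\cdot)]+\int_t^sP_{r-t}\big[\psi(r,\cdot,\nb v(r,\cdot))\big]dr,\qquad 0\le t\le s<T .
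\end{equation}
\end{definition}

No bound on $\nb v$ near $T$ is imposed. Letting $s\uparrow T$ gives the usual variation of constants formula, with an improper integral. By Lemma \ref{ito}, $Y_s=v(s,X_s)$ and $Z_s=\nb v(s,X_s)$ solve
\begin{equation}\label{bsde}
dY_s=-\psi(s,X_s,Z_s)\,ds+\<Z_s,dW_s\>
\end{equation}
on $[t,T)$, and on $[t,T]$ if $\nb v$ is bounded. If $\psi$ has quadratic growth, It\^o's formula for $e^{\mu Y}$ with $\mu$ large gives $\E\int_t^T|Z_s|^2ds<\infty$, and the improper integral converges absolutely.

\subsection{A comparison principle}

Only one of the two solutions below has bounded gradient. The linearizing drift may therefore blow up at $T$. We use a larger drift, whose integral is controlled by the sup norms of the solutions.

\begin{lemma}\label{comp}
For $i=1,2$ let $v_i$ be a mild solution with datum $\phi_i$ and Hamiltonian $\psi_i$ satisfying point 1 of Hypothesis \ref{Hpsi}. Suppose $|\nb v_2|\le R$, and let $e_R=\sup_{t,x,|z|\le R}|\psi_1-\psi_2|$. Then
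\[
\inf(\phi_1-\phi_2)-Te_R\le v_1-v_2\le\sup(\phi_1-\phi_2)+Te_R .
\]
\end{lemma}
\begin{proof}
Fix $t<T$, $x\in H$ and $\eps\in(0,1)$. Let $X=X^{t,x}$, $\bar v=v_1-v_2$, $Z^i_s=\nb v_i(s,X_s)$, $\bar Z=Z^1-Z^2$, and
\[
g_s=\psi_1(s,X_s,Z^1_s)-\psi_2(s,X_s,Z^2_s),\qquad b_s=2|g_s|\frac{\bar Z_s}{|\bar Z_s|^2}1_{\{|\bar Z_s|>\eps\}} .
\]
For $s<T$ the process $b$ is bounded on $[t,s]$. Let $\P_s$ be the Girsanov measure under which $W-\int_t^\cdot b\,dr$ is a Wiener process up to time $s$. These measures are consistent, and under them $\bar v(r,X_r)$ has drift $\<b,\bar Z\>-g$.

Where $|\bar Z|>\eps$, this drift is at least $|g|\ge\eps|b|/2$. Elsewhere $b=0$ and the drift is at least $-e_R-\omega(\eps)$, with $\omega$ the modulus of continuity of $\psi_1$ in $z$ on $\{|z|\le R+1\}$. Setting $m(s)=\E_s\int_t^s|b_r|dr$, we get
\begin{equation}\label{c1}
\bar v(t,x)+\frac\eps2m(s)\le\E_s\bar v(s,X_s)+T(e_R+\omega(\eps)).
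\end{equation}
So the nondecreasing function $m$ is bounded. For $t\le s_0<s<T$,
\[
\E_s|X_s-e^{(s-s_0)A}X_{s_0}|\le M\|B\|\big(m(T^-)-m(s_0)\big)+(\Tr Q_{T-s_0})^{1/2},
\]
and the right side tends to $0$ as $s_0\uparrow T$. For fixed $s_0$ the law of $e^{(s-s_0)A}X_{s_0}$ is the same under $\P_s$ and $\P_{s_0}$, and it converges as $s\uparrow T$. Hence, if $s_n\uparrow T$, the laws of $X_{s_n}$ under $\P_{s_n}$ form a Cauchy sequence in the Prokhorov metric, and are tight.

The function $\bar v$ is bounded, and $\bar v(s_n,\cdot)\to\phi_1-\phi_2$ uniformly on compact sets. Thus $\limsup_n\E_{s_n}\bar v(s_n,X_{s_n})\le\sup(\phi_1-\phi_2)$. Insert this in (\ref{c1}) and let $\eps\to0$ to get the upper bound. For the lower bound change the signs of $\bar v$, $\bar Z$ and $g$.
\end{proof}

Under Hypothesis \ref{Hpsi}, take $\psi_2=\psi(t,0,0)$ and $v_2=\int_t^T\psi(s,0,0)\,ds$. We find that every mild solution satisfies
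\begin{equation}\label{osc}
\|v\|_\infty\le\|\phi\|_\infty+KT+T\sup_t|\psi(t,0,0)|,\qquad \osc v(t,\cdot)\le\osc\phi+2KT .
\end{equation}

\subsection{An inequality for the increments of the solution}

For a mild solution $v$ we set $w(t,h)=\sup_{x\in H}|v(t,x+h)-v(t,x)|$. This function is lower semicontinuous, hence Borel.

\begin{lemma}\label{two}
Let $\psi$ satisfy Hypothesis \ref{Hpsi} and be Lipschitz in $z$, uniformly in $(t,x)$. Let $v$ be a mild solution with $|\nb v|\le F$ on $[t,t+\tau]\times H$, where $t+\tau<T$, and put $\rho=K(1+F^\theta)$. In the filtration of a real Brownian motion $\beta$, let $a$ be a predictable $\Xi$-valued process with $|a|\le1$, and let $\sigma\le\tau$ be a stopping time with countably many values. For $h\in H$ and a deterministic $u\in L^2(0,\tau;\Xi)$ define
\[
D_s=e^{sA}h+\int_0^se^{(s-r)A}B\,(a_r\,d\beta_r-u_r\,dr).
\]
Then
\begin{equation}\label{twopoint}
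w(t,h)\le\E\Big[w(t+\sigma,D_\sigma)+\int_0^\sigma\big(F|u_r|+\rho+\rho F|D_r|\big)dr\Big].
\end{equation}
\end{lemma}
\begin{proof}
Let $W^0$ be a cylindrical Wiener process independent of $\beta$, and $\Sigma_r=(I-\frac14a_r\otimes a_r)^{1/2}$, so that $\|\Sigma_r^{-1}\|\le2$. By L\'evy's theorem both processes
\[
W^\pm_s=\int_0^s\Sigma_r\,dW^0_r\pm\frac12\int_0^sa_r\,d\beta_r
\]
are cylindrical Wiener processes in the joint filtration. Let $X$ start from $x$ at time $0$ and be driven by $W^-$. Then $X'=X+D$ starts from $x+h$ and is driven by $W^+-\int_0^\cdot u\,dr$, which is a Wiener process under an equivalent probability. So Lemma \ref{ito} applies to both.

Write $Z_r=\nb v(t+r,X_r)$, $Z'_r=\nb v(t+r,X'_r)$ and $\bar Y_r=v(t+r,X'_r)-v(t+r,X_r)$. Omitting the time argument of $\psi$,
\[
d\bar Y=-\big[\psi(X',Z')-\psi(X,Z)+\<Z',u\>\big]dr+\<Z'-Z,\Sigma\,dW^0\>+\tfrac12\<Z'+Z,a\>\,d\beta .
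\]
There is a bounded predictable $b$ with $\psi(X',Z')-\psi(X',Z)=\<b,Z'-Z\>$. Let $\Q$ have as density the stochastic exponential of $\int\<\Sigma^{-1}b,dW^0\>$. Under $\Q$ the process $W^0-\int_0^\cdot\Sigma^{-1}b\,dr$ is a Wiener process, and $\beta$ is still a Brownian motion. By optional stopping,
\[
\bar Y_0=\E^\Q\Big[\bar Y_\sigma+\int_0^\sigma\big(\psi(X',Z)-\psi(X,Z)+\<Z',u\>\big)dr\Big].
\]
The absolute value of the bracket is at most the bracket in (\ref{twopoint}). The latter is a functional of $\beta$ alone, so its expectation is the same under $\Q$ and $\P$. Take the supremum over $x$.
\end{proof}

When $e^{\tau A}h\in\operatorname{Im}Q_\tau^{1/2}$, put $|h|_\tau=\tau^{1/2}|Q_\tau^{-1/2}e^{\tau A}h|$. Choose $a=0$, $\sigma=\tau$, and the control $u$ of least norm for which $D_\tau=0$. Then $\|u\|_{L^1}\le|h|_\tau$, and the lemma gives
\begin{equation}\label{steer}
w(t,h)\le F|h|_\tau+\rho\tau+\rho F\tau M\big(|h|+\|B\|\,|h|_\tau\big).
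\end{equation}

\subsection{The a priori estimate and existence}

\begin{theorem}\label{apriori}
Let $\psi$ satisfy Hypothesis \ref{Hpsi} and be Lipschitz in $z$, uniformly in $(t,x)$. Every mild solution with bounded $\nb v$ satisfies (\ref{est}), with $N$ depending only on $A,B,T,K,\theta$ and an upper bound for $\osc\phi$.
\end{theorem}
\begin{proof}
Let $N=\sup_{t,x}(T-t)^{1/2}|\nb v(t,x)|$, which is finite, and let $V\ge1+\osc\phi+2KT$. Fix $\kappa\in(\theta/2,1)$; in particular $\kappa>1/2$. Constants $C$ depend only on $A,B,T,\kappa$.

Fix $t<T$ and $\lambda\in(0,1]$, and set $d=T-t$. On $[t,t+d/2]$ the gradient is bounded by $F=N(2/d)^{1/2}$. Let $\rho=K(1+F^\theta)$ and, for $k\ge0$,
\[
\lambda_k=2^{-k}\lambda,\qquad\sigma_k=\lambda_kd/4,\qquad\tau_k=\lambda_k^\kappa d/4 .
\]
Then $\sigma_k\le\tau_k$ and $\sigma_k+\tau_k\le d/2$.

\emph{Step 1: one excursion.} Let $\eta\in\Xi$ with $|\eta|=1/M_S$, let $\eps>0$, and let $\zeta$ be the first time at which $\beta=-\eps$. By the reflection principle,
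\begin{equation}\label{hit}
\P(\zeta>s)\le\eps s^{-1/2},\qquad\E(\zeta\wedge s)\le2\eps s^{1/2}.
\end{equation}
Define a stopping time by $\sigma=\sigma_k$ on $\Omega_k=\{\sigma_{k+1}<\zeta\le\sigma_k\}$ and $\sigma=\sigma_0$ on $\{\zeta>\sigma_0\}$. We shall use Lemma \ref{two} with $h=\eps B\eta$, $u=0$ and $a_r=1_{\{r\le\zeta\}}S(r)\eta$. Since $BS(r)=e^{rA}B-G(r)$,
\[
D_s=(\eps+\beta_{s\wedge\zeta})e^{sA}B\eta-I_s,\qquad I_s=\int_0^s1_{\{r\le\zeta\}}e^{(s-r)A}G(r)\eta\,d\beta_r .
\]
In particular $D_\sigma=-I_{\sigma_k}$ on $\Omega_k$.

Since $\sigma\le2\zeta$, we have $\P(\sigma>r)\le\min\{1,\eps(2/r)^{1/2}\}$. The It\^o isometry and (\ref{hit}) give $\E|D_r|^2\le C(\eps^2+\eps r^{1/2})$. By the Cauchy--Schwarz inequality $\E[1_{\{\sigma>r\}}|D_r|]\le C\eps$. Hence
\begin{equation}\label{s1}
\E\sigma\le C\eps\sigma_0^{1/2},\qquad\E\int_0^\sigma|D_r|\,dr\le C\eps\sigma_0 .
\end{equation}

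\emph{Step 2: the remainder.} For $0<r\le\sigma_k$, Lemma \ref{lin} and (\ref{AC}) give
\[
|e^{(\sigma_k-r)A}G(r)\eta|_{\tau_k}\le C(r/\tau_k)^\gamma\le C\lambda_k^{\gamma(1-\kappa)} .
\]
Apply the It\^o isometry to the bounded integrand $1_{\{r\le\zeta\}}Q_{\tau_k}^{-1/2}e^{(\tau_k+\sigma_k-r)A}G(r)\eta$, and also to $I_{\sigma_k}$ itself. With (\ref{hit}) we get
\[
\E|I_{\sigma_k}|_{\tau_k}^2\le C\lambda_k^{2\gamma(1-\kappa)}\eps\sigma_k^{1/2},\qquad\E|I_{\sigma_k}|^2\le C\eps\sigma_k^{1/2}.
\]
Moreover $\P(\Omega_k)\le C\eps\sigma_k^{-1/2}$. By the Cauchy--Schwarz inequality,
\[
\E\big[1_{\Omega_k}|I_{\sigma_k}|_{\tau_k}\big]\le C\eps\lambda_k^{\gamma(1-\kappa)},\qquad\E\big[1_{\Omega_k}|I_{\sigma_k}|\big]\le C\eps .
\]
On $\Omega_k$ we apply (\ref{steer}) at time $t+\sigma_k$, with $\tau=\tau_k$ and $h=-I_{\sigma_k}$. This gives
\begin{equation}\label{s2}
\E\big[1_{\Omega_k}w(t+\sigma,D_\sigma)\big]\le C\eps\big(F\lambda_k^{\gamma(1-\kappa)}+\rho d^{1/2}\lambda_k^{\kappa-1/2}+\rho Fd\lambda_k^\kappa\big).
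\end{equation}
All the exponents of $\lambda_k$ are positive, so these bounds can be summed over $k$.

\emph{Step 3: absorption.} On $\{\zeta>\sigma_0\}$ we use $w\le V$, which follows from (\ref{osc}). Combining (\ref{twopoint}) with (\ref{hit})--(\ref{s2}),
\[
\eps^{-1}w(t,\eps B\eta)\le C\big(V(d\lambda)^{-1/2}+F\lambda^{\gamma(1-\kappa)}+\rho d^{1/2}\lambda^{\kappa-1/2}+\rho Fd\lambda^\kappa\big).
\]
Let $\eps\to0$, multiply by $d^{1/2}$ and take the supremum over $\eta$ and $t$. Since $\rho d\le CK(1+N^\theta)$, there is $C_1=C_1(A,B,T,\kappa)$ such that for every $\lambda\in(0,1]$
\[
N\le C_1\Big(V\lambda^{-1/2}+N\lambda^{\gamma(1-\kappa)}+K(1+N^\theta)\lambda^{\kappa-1/2}\big(1+N\lambda^{1/2}\big)\Big).
\]
Put $V_1=2C_1V$. If $N>V_1$, choose $\lambda=(V_1/N)^2$ and divide by $N$:
\[
\frac12\le C_1(V_1/N)^{2\gamma(1-\kappa)}+C_1K(1+V_1)V_1^{2\kappa-1}(1+N^\theta)N^{-2\kappa}.
\]
Since $\theta<2\kappa<2$, the right side tends to $0$ as $N\to\infty$. This bounds $N$ as claimed.
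\end{proof}

\begin{lemma}\label{limit}
Let $\psi_n$ and $\psi$ satisfy Hypothesis \ref{Hpsi}, with $\psi_n\to\psi$ uniformly on $\{|z|\le R\}$ for every $R$. Let $v_n$ be uniformly bounded mild solutions for $\psi_n$ which satisfy (\ref{est}) with the same $N$. If $v_n$ converges pointwise to a continuous function $v$ on $[0,T]\times H$, then $v$ is a mild solution for $\psi$. Moreover $\nb v_n\to\nb v$ pointwise, and $\nb v$ is norm continuous on $[0,T)\times H$.
\end{lemma}
\begin{proof}
Fix $T'<T$. For $t\le T'$ and $0<\delta\le(T-T')/2$, (\ref{voc}) and (\ref{smooth}) give, uniformly in $n$,
\[
\big|\nb v_n(t,x)-\nb P_\delta[v_n(t+\delta,\cdot)](x)\big|\le C\delta^{1/2}.
\]
By (\ref{smooth}) the second term converges in norm to $\nb P_\delta[v(t+\delta,\cdot)](x)$, which is continuous in $(t,x)$. So $\nb v_n$ converges pointwise, and its limit is a uniform limit of continuous functions on $[0,T']\times H$. Passing to the limit in
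$v_n(t,x+B\eta)-v_n(t,x)=\int_0^1\<\nb v_n(t,x+sB\eta),\eta\>ds$
identifies it with $\nb v$. Finally (\ref{voc}) follows by dominated convergence.
\end{proof}

\begin{theorem}\label{lip}
Assume Hypothesis \ref{Hpsi} and let $\phi$ be bounded and Lipschitz. Then (\ref{K}) has a unique mild solution. Its gradient $\nb v$ is bounded and continuous, and satisfies (\ref{est}) with the constant of Theorem \ref{apriori}.
\end{theorem}
\begin{proof}
Let $m_R=\sup_{t,x,|z|\le R}|\psi|$ and $\pi_nz=\min\{(|z|-1/n)^+,n\}\,z/|z|$, with $\pi_n0=0$. Define
\[
\psi_n(t,x,z)=\inf_{z'\in\Xi}\big\{\psi(t,x,\pi_nz')+n(2m_n+1)|z-z'|\big\}.
\]
This function is bounded and Lipschitz in $z$. The infimum can be restricted to $|z-z'|\le1/n$. For such $z'$ we have $|\pi_nz'|\le|z|$, and $|\pi_nz'-z|\le2/n$ if $|z|\le n$. It follows that $\psi_n$ satisfies Hypothesis \ref{Hpsi} with the same $K$ and $\theta$. Also, on $\{|z|\le R\}$, $|\psi_n|\le m_R$ and $\psi_n\to\psi$ uniformly.

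As in \cite{M05}, consider on $C_b([0,T)\times H;\Xi)$ the map
\[
\Gamma Z(t,x)=\nb P_{T-t}\phi(x)+\int_t^T\nb P_{s-t}\big[\psi_n(s,\cdot,Z(s,\cdot))\big](x)\,ds .
\]
The first term is bounded by $L=M\|B\|\operatorname{Lip}(\phi)$. By (\ref{smooth}), $\Gamma$ is a contraction for the norm $\sup e^{-\mu(T-t)}|Z(t,x)|$ if $\mu$ is large. Insert its fixed point $Z_n$ in the variation of constants formula. This defines a mild solution $v_n$ for $\psi_n$, with $\nb v_n=Z_n$.

Choose $\delta\in(0,T]$ with $2c_0m_{L+1}\delta^{1/2}\le1$. The bound $|Z|\le L+1$ on $[T-\delta,T)\times H$ is preserved by $\Gamma$, so it holds for $Z_n$. For $t\le T-\delta$, Theorem \ref{apriori} gives $|Z_n|\le N\delta^{-1/2}$. Thus the gradients are bounded uniformly in $n$. By Lemma \ref{comp} the sequence $v_n$ converges uniformly, and by Lemma \ref{limit} its limit has the required properties. Uniqueness follows from Lemma \ref{comp}.
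\end{proof}

\section{The semilinear equation with continuous final datum}\label{sec4}

We can now prove the main result. Recall that $P_t$ is strong Feller if it maps bounded Borel functions to continuous functions for every $t>0$.

\begin{theorem}\label{main}
Assume Hypotheses \ref{HA}, \ref{HC} and \ref{Hpsi}, and let $\phi\in C_b(H)$.
\begin{enumerate}
\item[(i)] If $\phi$ is uniformly continuous, (\ref{K}) has a unique mild solution.
\item[(ii)] If (\ref{p}) holds with $1\le p<3$, (\ref{K}) has a unique mild solution.
\item[(iii)] If $P_t$ is strong Feller, (\ref{K}) has a smallest and a largest mild solution.
\end{enumerate}
For each of these solutions $\nb v$ is norm continuous on $[0,T)\times H$ and satisfies (\ref{est}), with $N$ depending only on $A,B,T,K,\theta$ and an upper bound for $\osc\phi$.
\end{theorem}
\begin{proof}
Put $\phi_n(x)=\inf_y\{\phi(y)+n|x-y|\}$ and $\phi^n(x)=\sup_y\{\phi(y)-n|x-y|\}$. These functions are Lipschitz, take values in $[\inf\phi,\sup\phi]$, and $\phi_n\uparrow\phi$, $\phi^n\downarrow\phi$. Let $v_n$ and $v^n$ be the corresponding solutions from Theorem \ref{lip}. They are uniformly bounded and satisfy (\ref{est}) with a common $N$.

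By Lemma \ref{comp}, $v_n\uparrow\underline v$ and $v^n\downarrow\overline v$, where $\underline v\le\overline v$. By the same lemma, every mild solution with datum $\phi$ lies between $\underline v$ and $\overline v$. The function $\underline v$ is lower semicontinuous and $\overline v$ is upper semicontinuous. In view of Lemma \ref{limit}, it suffices to prove that they coincide in cases (i) and (ii), and that they are continuous in case (iii).

(i) Lemma \ref{comp} gives $\|v^n-v_n\|_\infty\le\|\phi^n-\phi_n\|_\infty\to0$.

(ii) Fix $t<T$ and $x$. Subtract the equations (\ref{bsde}) for $v^n$ and $v_n$, and linearize the difference of the Hamiltonians. We get
\[
v^n(t,x)-v_n(t,x)=\E^{\Q_n}(\phi^n-\phi_n)(X_T^{t,x}),
\]
where $W-\int b^n\,ds$ is a Wiener process under $\Q_n$ and $b^n$ is bounded. By (\ref{p}) and (\ref{est}),
\[
|b^n_s|\le\ell(s):=C\big(1+(T-s)^{-(p-1)/2}\big)
\]
for all $n$, and $\ell$ is integrable because $p<3$.

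Under $\Q_n$, $X^{t,x}_T$ is the sum of a Gaussian variable of fixed law and of an element of
\[
\mathcal K=\Big\{\int_t^Te^{(T-s)A}Bu_s\,ds:\ |u_s|\le\ell(s)\Big\}.
\]
This set is totally bounded. Indeed, the integral over $[T-\delta,T]$ is uniformly small for small $\delta$. The rest lies in the image of a ball of $L^2$ under an operator which is Hilbert--Schmidt by Hypothesis \ref{HA}. So the laws of $X^{t,x}_T$ under $\Q_n$ are tight. By Dini's theorem $\phi^n-\phi_n\to0$ uniformly on compact sets, and hence $\overline v=\underline v$.

(iii) Let $v$ be $\underline v$ or $\overline v$. From (\ref{voc}) and (\ref{est}) we get $|v(t,\cdot)-P_{s-t}[v(s,\cdot)]|\le C_{T'}(s-t)$ for $t<s\le T'<T$. By the strong Feller property $P_{s-t}[v(s,\cdot)](x)$ is continuous in $(t,x)$ for $t<s$. Taking $s$ slightly larger than a given $t_0<T$ shows that $v$ is continuous at $(t_0,x)$. Continuity at $(T,x)$ follows from $v_n\le v\le v^n$ and $\phi^n(x)-\phi_n(x)\to0$.
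\end{proof}

\begin{corollary}\label{cor}
Let $\psi=\psi_0(t,z)+l(x)$, and let $v$ be one of the solutions in Theorem \ref{main}. There is $C$, depending only on $A,B,T$, such that
\[
|\nb v(t,x)|\le C(\osc\phi+\osc l)(T-t)^{-1/2}.
\]
If $l=0$, $\tau=(T-t)/2>0$ and $e^{\tau A}h\in\operatorname{Im}Q_\tau^{1/2}$, then also
\[
|v(t,x+h)-v(t,x)|\le C\,\osc\phi\;|Q_\tau^{-1/2}e^{\tau A}h| .
\]
\end{corollary}
\begin{proof}
Let $m>\osc\phi+\osc l$. Then $v/m$ is the corresponding solution for the Hamiltonian $m^{-1}\psi(t,x,mz)$. For it one can take $K=\theta=1$, and the datum has oscillation at most $1$. This gives the first bound. If $l=0$, the approximating Hamiltonians in the proof of Theorem \ref{lip} do not depend on $x$. Apply (\ref{steer}) to the approximating solutions with $\rho=0$ and $F=C\tau^{-1/2}\osc\phi$, and pass to the limit.
\end{proof}

\subsection{Failure of uniqueness for $p>3$}

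\begin{theorem}\label{counter}
Let $p>3$, $H=\Xi=\R^2$, $A=0$, $B=I$ and $\psi(z)=|z_2|^{p-1}z_1$, so that Hypotheses \ref{HA}, \ref{HC}, \ref{Hpsi} and condition (\ref{p}) hold. There is $\phi\in C_b(\R^2)$ for which (\ref{K}) has two different mild solutions, both satisfying (\ref{est}).
\end{theorem}

The datum consists of thin ridges parallel to the $x_1$ axis, which become denser as $x_1\to+\infty$. Between two ridges of the same generation, the nonlinearity carries large values of the solution to the left before diffusion flattens the ridges. In this way the largest solution receives large values from infinity.

\begin{proof}
\emph{The datum.} For $k\ge1$ let $\delta_k=2^{-k-4}$ and $r_k=k+\log(1/\delta_k)$. Choose a decreasing sequence $\lambda_k\to0$ of reciprocals of integers such that $t_k=(\delta_k\lambda_k)^2/8<T$ and
\begin{equation}\label{speed}
\frac{2(r_{k+1}-k)}{t_k}+\frac12\le\Big(\frac{\delta_k}{\lambda_k}\Big)^{p-1}.
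\end{equation}
This is possible because $p-1>2$. Note that $t_{k+1}\le t_k/2$.

Let $g_k:\R\to[0,1]$ be continuous, equal to $1$ within distance $\delta_k\lambda_k$ of $\lambda_k\Z$, and zero outside $O_k=\{y:\operatorname{dist}(y,\lambda_k\Z)<2\delta_k\lambda_k\}$. Let $\chi$ be continuous and nondecreasing, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Set
\[
\phi(x)=\max_{k\ge1}\chi(x_1-k)\,g_k(x_2).
\]
The maximum is locally finite, so $\phi$ is continuous. It takes values in $[0,1]$ and is nondecreasing in $x_1$. We use the notation of the proof of Theorem \ref{main}. By (iii), $\underline v$ and $\overline v$ are mild solutions. We show that they differ at time $T-t_1$.

\emph{The smallest solution.} The set $O=\bigcup_kO_k$ has period $1$, and $|O\cap[0,1]|\le4\sum_k\delta_k=1/4$. The function $f_n(x_2)=\sup_{x_1}\phi_n(x_1,x_2)$ is Lipschitz, and $\phi_n\le f_n\le1_O$. Since $\psi(0,z_2)=0$, $P_{T-t}f_n$ is a mild solution. Lemma \ref{comp} gives $\underline v(T-t_1,\cdot)\le P_{t_1}1_{\R\times O}$. Therefore
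\begin{equation}\label{low}
\int_0^1\underline v(T-t_1,x_1,x_2)\,dx_2\le\frac14\qquad\text{for all }x_1 .
\end{equation}

\emph{The largest solution.} Fix $n$ and put $u(t,x)=v^n(T-t,x)$. By translation invariance and Lemma \ref{comp}, $u$ is nondecreasing in $x_1$. So $\psi(\nabla u)\ge0$, and $u(t,\cdot)\ge P_t\phi^n\ge P_t\phi\ge0$. If $x_1\ge k$ and $x_2\in\lambda_k\Z$, then $\phi=1$ on the disc of centre $x$ and radius $\delta_k\lambda_k$. By Chebyshev's inequality,
\begin{equation}\label{ridge}
u(t,x)\ge3/4\qquad\text{if }t\le t_k,\ x_1\ge k,\ x_2\in\lambda_k\Z .
\end{equation}
Let $m_k=3/4-2\sum_{j\ge k}\delta_j$. We prove by downward induction on $k$ that
\begin{equation}\label{ind}
u(t_k,x)\ge m_k\qquad\text{if }x_1\ge r_k .
\end{equation}
For $x_1\ge k$ we have $\phi^n(x)\ge1-n\lambda_k$, hence $u(t_k,x)\ge1-n\lambda_k-n\sqrt{2t_k}$. So (\ref{ind}) holds for all large $k$.

Assume it for $k+1$. Let $\xi$ be the affine function with $\xi(t_{k+1})=r_{k+1}$ and $\xi(t_k)=k$. For $j\in\Z$, on the set $\mathcal D=[t_{k+1},t_k]\times[k,\infty)\times[j\lambda_k,(j+1)\lambda_k]$ consider
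\[
U(t,x)=m_{k+1}-\frac{\delta_k}{\lambda_k}(x_2-j\lambda_k)-e^{\xi(t)-x_1}.
\]
By (\ref{speed}),
\[
\partial_tU-\tfrac12\Delta U=\big(|\xi'|+\tfrac12\big)e^{\xi-x_1}\le(\delta_k/\lambda_k)^{p-1}e^{\xi-x_1}=\psi(\nabla U).
\]
We check that $U\le u$ on the parabolic boundary of $\mathcal D$. On the two sides $x_2\in\lambda_k\Z$ this follows from (\ref{ridge}). Where $x_1\le\xi(t)$ we have $U<0\le u$; this covers the side $x_1=k$ and the part $x_1\le r_{k+1}$ of the face $t=t_{k+1}$. On the rest of that face the induction hypothesis applies.

Both $u$ and $U$ are bounded with bounded gradient on $\mathcal D$. For $(t,x)\in\mathcal D$, stop the process $(u-U)(t-s,x+W_s)$ when it reaches the parabolic boundary. Use (\ref{bsde}) for $u$ and It\^o's formula for $U$, and linearize $\psi(\nabla u)-\psi(\nabla U)$. The stopped process is then a bounded supermartingale under an equivalent probability, and its final value is nonnegative. Hence $u\ge U$ on $\mathcal D$. For $x_1\ge r_k$ we have $U(t_k,x)\ge m_{k+1}-2\delta_k=m_k$. As $j$ is arbitrary, (\ref{ind}) is proved.

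Take $k=1$ and let $n\to\infty$. We get $\overline v(T-t_1,x)\ge m_1=5/8$ whenever $x_1\ge r_1$. By (\ref{low}), $\overline v\ne\underline v$.
\end{proof}

\subsection{Application to control problems and games}

Nonconvex superquadratic Hamiltonians arise when two opponents use unbounded controls with weakly coercive costs. Let $\mathcal U_1,\mathcal U_2$ be nonempty closed subsets of $\Xi$. Let $g_i:\mathcal U_i\to[0,\infty)$ be continuous, with $g_i(u)/|u|\to\infty$ as $|u|\to\infty$. A strategy of player $i$ is a Borel map $\alpha_i:[0,T]\times H\to\mathcal U_i$ such that $g_i(\alpha_i)$, and hence $\alpha_i$, is bounded; the bound may depend on the strategy. The state equation
\[
dX_s=\big[AX_s+B(\alpha_1+\alpha_2)(s,X_s)\big]ds+B\,dW_s,\qquad X_t=x,
\]
is solved in the weak sense by Girsanov's theorem. The first player minimizes, and the second maximizes,
\[
J(t,x,\alpha_1,\alpha_2)=\E\Big[\int_t^T\big(l(X_s)+g_1(\alpha_1(s,X_s))-g_2(\alpha_2(s,X_s))\big)ds+\phi(X_T)\Big].
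\]
The choice $\mathcal U_2=\{0\}$ gives an optimal control problem. Put
\[
\psi_1(z)=\inf_{u\in\mathcal U_1}\{\<z,u\>+g_1(u)\},\qquad\psi_2(z)=\sup_{u\in\mathcal U_2}\{\<z,u\>-g_2(u)\}.
\]

\begin{theorem}\label{game}
Assume Hypotheses \ref{HA} and \ref{HC}. Let $l\in C_b(H)$ and let $\phi$ be bounded and uniformly continuous. Then
\[
\inf_{\alpha_1}\sup_{\alpha_2}J(t,x,\alpha_1,\alpha_2)=\sup_{\alpha_2}\inf_{\alpha_1}J(t,x,\alpha_1,\alpha_2)=v(t,x),
\]
where $v$ is the unique mild solution of (\ref{K}) with $\psi=\psi_1(z)+\psi_2(z)+l(x)$.
\end{theorem}
\begin{proof}
For $|z|\le R$, the points $u$ that are optimal up to an error $1$ in $\psi_i(z)$ lie in a set on which $|u|$ and $g_i(u)$ are bounded. So $\psi_i$ is Lipschitz on balls, and Theorem \ref{main}(i) applies.

Let first $\phi$ be Lipschitz, so that $Z_s=\nb v(s,X_s)$ is bounded. Equation (\ref{bsde}) gives the fundamental relation
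\[
J=v(t,x)+\E\int_t^T\Big(\big[\<Z,\alpha_1\>+g_1(\alpha_1)-\psi_1(Z)\big]-\big[\psi_2(Z)-\<Z,\alpha_2\>+g_2(\alpha_2)\big]\Big)ds .
\]
Both brackets are nonnegative. Given $\eps\in(0,1)$, let $\alpha_i(s,y)$ be the first point of a fixed dense sequence in $\mathcal U_i$ that makes the $i$-th bracket smaller than $\eps$ at $z=\nb v(s,y)$. This is a strategy, and it guarantees the payoff $v(t,x)$ up to $\eps T$ against every opponent. For uniformly continuous $\phi$, replace $\phi$ by $\phi_n$. Both $J$ and $v$ change by at most $\|\phi-\phi_n\|_\infty$, which tends to $0$.
\end{proof}

\section{Parabolic systems, damped waves and kinetic equations}\label{sec5}

Let $\mathcal O\subset\R^d$ be a bounded domain, and let $(e_k)$ be an orthonormal basis of $\Xi=L^2(\mathcal O)$ with $-\Delta e_k=\omega_ke_k$ under Dirichlet conditions, $0<\omega_1\le\omega_2\le\dots$. Let $Qe_k=q_ke_k$, with $q_k\ge0$ and $\sum_kq_k<\infty$. In the models below $B$ is Hilbert--Schmidt, so Hypothesis \ref{HA} holds. We check Hypothesis \ref{HC} by Proposition \ref{blocks}. Theorems \ref{main} and \ref{game} then apply.

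\medskip\noindent\textbf{Parabolic systems with one noise.} In $H=L^2(\mathcal O;\R^n)$ consider
\[
dy=(D\Delta y+Ly)\,dt+b\,\sqrt Q\,dW,
\]
where $D$ is a nonnegative diagonal matrix, $L$ is any $n\times n$ matrix and $b\in\R^n$. Take $H_k=e_k\R^n$. Each eigenvalue of $L-\omega_kD$ has the form $\mu=\<L\xi,\xi\>-\omega_k\<D\xi,\xi\>$ for a unit vector $\xi\in\mathbb C^n$. Thus $\operatorname{Re}\mu\le\|L\|$ and $|\operatorname{Im}\mu|\le\|L\|$, which gives (\ref{sector}).

\medskip\noindent\textbf{Wave equations with structural damping.} In $H=H^1_0(\mathcal O)\times L^2(\mathcal O)$ consider
\[
dy=y'\,dt,\qquad dy'=\big(\Delta y-\nu(-\Delta)^ay'\big)dt+\sqrt Q\,dW,\qquad\nu>0,\quad\tfrac12\le a\le1 .
\]
On $H_k=e_k\R^2$ the eigenvalues solve $\mu^2+\nu\omega_k^a\mu+\omega_k=0$. Real roots are negative. Nonreal roots satisfy $|\mu|=\omega_k^{1/2}$ and $-\operatorname{Re}\mu=\frac\nu2\omega_k^a\ge\frac\nu2\omega_1^{a-1/2}|\mu|$. So (\ref{sector}) holds. It fails for the undamped equation, about which we claim nothing.

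\medskip\noindent\textbf{Kinetic equations.} In finite dimension there is nothing to check. For instance, on $\R^d\times\R^d$ consider
\[
\partial_tv+\tfrac12\Delta_{x_2}v+x_2\cdot\nabla_{x_1}v+\psi_0(\nabla_{x_2}v)=0,\qquad v(T,\cdot)=\phi,
\]
with $\psi_0$ any continuous function and $\phi$ bounded and uniformly continuous. There is a unique mild solution. Here $|Q_\tau^{-1/2}e^{\tau A}h|\le C(\tau^{-3/2}|h_1|+\tau^{-1/2}|h_2|)$, so Corollary \ref{cor} gives
\[
|v(t,x+h)-v(t,x)|\le C\,\osc\phi\,\Big(\frac{|h_1|}{(T-t)^{3/2}}+\frac{|h_2|}{(T-t)^{1/2}}\Big),
\]
with $C$ independent of $\psi_0$. These are the rates of the linear equation.

\end{document}
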